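# SELF-CONCORDANCE OF THE SZEGŐ LIMIT OF THE PFAFFIAN BARRIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the asymptotics of Faybusovich's Pfaffian barrier at a fixed positive trigonometric polynomial $p$ as the order of the trigonometric system grows. The result is $M$ times the integral logarithmic barrier plus the Dirichlet energy of $\ln p$, where $M$ is the dimension. We then consider this expression on any finite-dimensional space of $C^\infty$ functions on the circle that contains a positive function. It is a self-concordant barrier for the cone of nonnegative functions, for all large $M$, if and only if no nonzero element of the cone has a zero of infinite order. The Chebyshev property is not needed. For analytic functions we give an explicit admissible parameter in terms of growth in a strip. We also treat intervals and ovals of real algebraic curves.

**Key words.** interior-point algorithms, semi-infinite programming, T-systems, Szegő limit theorem

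**AMS subject classifications.** 90C51, 90C34

**1. Introduction.** A semi-infinite linear program with a one-dimensional index set is a conic program over the cone $K$ of nonnegative elements of a finite-dimensional function space $V$. The interior-point theory of [12] applies once a self-concordant barrier for $K$ is available. The obvious candidate, $-\int\ln p\,dt$, has been studied in this setting (see [15, 18, 19]), but it can stay finite on the boundary of $K$. The universal barrier $\ln F$, where

$$F(p)=\int_{K^*}e^{-\langle c,p\rangle}dc, \tag{1.1}$$

has parameter $\dim V$ [2], but it is a multidimensional integral. Faybusovich [3] showed that $F$ is a Pfaffian of one-dimensional integrals when $V$ is spanned by a Chebyshev system. His derivation uses principal representations, and hence the Chebyshev property.

It is remarked in [3] that the universal barrier appears to be tied to finite dimensions. We ask what remains of the Pfaffian when the dimension goes to infinity, and whether what remains is still a barrier. For the trigonometric system of dimension $M$ and a fixed positive trigonometric polynomial $p$, we show that $\ln F(p)-\ln F(1)=\Phi_M(p)+O(1/M)$, where

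$$\Phi_M(p)=-\frac{M}{2\pi}\int_0^{2\pi}\ln p\,dt+\sum_{k\in\mathbf Z}|k|\,\bigl|\widehat{\ln p}(k)\bigr|^2 . \tag{1.2}$$

The system has disappeared from (1.2), so the formula can be tried on any space $V$ containing a positive function.

For $C^\infty$ spaces we determine exactly when $\Phi_M$ is a self-concordant barrier for all large $M$ (Theorem 4). For analytic spaces we give an explicit $M$ (Theorem 5). For example, we obtain a barrier with parameter $1+4N+44\sigma$ for real exponential sums on $[-1,1]$ with $N$ complex exponents of modulus at most $\sigma$, provided that one such sum is positive. On $r$ ovals of a real algebraic curve, a similar formula has parameter equal to the degree of the pole divisor plus $r$ (Theorem 6).

We have not found in the literature an explicit self-concordant barrier of this kind for general smooth or analytic systems. The construction of [11] needs a representation by squares. Polynomial approximation [13] and discretization replace $K$ by another cone. The barriers of [6, 10] concern rational data. The Riccati barrier shown to be convex in [6] is a close relative of (1.2) in the trigonometric case. Our gain is in the class of cones covered: for Chebyshev systems our parameter may be larger than that of [3], and for trigonometric polynomials it is larger than that of [11] once the degree exceeds one.

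The two terms of (1.2) are those of the strong Szegő theorem, which Johansson [9] extended to circular $\beta$-ensembles. Our use of Borchardt's identity follows Peres and Virág [14]. The proof of self-concordance uses the classical representation of a holomorphic function by the boundary values of its imaginary part. It extends the argument for hyperbolic polynomials [7], where these boundary values form a step function. Integral representations were also used to prove self-concordance in [4].

**2. Function systems and their degree.** Let $\mathbf T=\mathbf R/2\pi\mathbf Z$, let $z=e^{it}$, and write $\langle g\rangle$ for the mean value of $g$ on $\mathbf T$. Unless stated otherwise, $V$ is a finite-dimensional space of real $C^\infty$ functions on $\mathbf T$ containing a strictly positive function. Its complexification is $V_{\mathbf C}$, and
$$K=\{p\in V:p\ge0\},\qquad \operatorname{int}K=\{p\in V:p>0\}.$$

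DEFINITION 1. *A $\theta$-self-concordant barrier for $K$ is a convex $C^3$ function $\Phi$ on $\operatorname{int}K$ that tends to $+\infty$ at the boundary and satisfies*
$$\Phi(cp)=\Phi(p)-\theta\ln c\quad(c>0),\qquad |D^3\Phi(p)[f,f,f]|\le2\,(D^2\Phi(p)[f,f])^{3/2}.$$

Let $\Lambda$ be the Fourier multiplier $|k|$, and put $E(g_1,g_2)=\langle g_1\Lambda g_2\rangle$. Then
$$\Phi_M(p)=-M\langle\ln p\rangle+E(\ln p,\ln p).$$
The following quantity will take the place of the number of zeros.

DEFINITION 2. *For a smooth complex function $P$ without zeros on $\mathbf T$, let*
$$d(P)=2\max_{\mathbf T}\bigl(\Lambda\ln|P|+|\operatorname{Im}(P'/P)|\bigr).$$
*The degree $d(V)\in[0,\infty]$ is the supremum of $d(P)$ over all such $P\in V_{\mathbf C}$.*

Clearly $d(P_1P_2)\le d(P_1)+d(P_2)$, and $d(cP)=d(P)$ for complex $c\ne0$.

EXAMPLE 1. Let $|\zeta|\ne1$. Let $\mathcal P_\zeta>0$ be the Poisson kernel at whichever of $\zeta,1/\bar\zeta$ lies in the unit disc. Expansion in Fourier series gives
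$$\Lambda\ln|z-\zeta|=\tfrac12(1-\mathcal P_\zeta),\qquad \tfrac{d}{dt}\arg(z-\zeta)=\tfrac12(1\pm\mathcal P_\zeta).$$
Hence $d(z-\zeta)\le2$.

EXAMPLE 2. For $P=z^{-\nu}\prod_{j=1}^{2\nu}(z-\zeta_j)$ the same formulas give
$$\Lambda\ln|P|=\nu-\tfrac12\sum_j\mathcal P_{\zeta_j},\qquad |\operatorname{Im}(P'/P)|\le\tfrac12\sum_j\mathcal P_{\zeta_j}.$$
By continuity, $d(V)\le2\nu$ for the trigonometric polynomials of degree at most $\nu$.

We recall the periodic case of Faybusovich's formula [3, Theorem 6].

THEOREM 1. *Let $u_0,\dots,u_{2\nu}$ be a periodic Chebyshev system of class $C^1$ with $u_0(0)=1$ and $u_i(0)=0$ for $i\geq1$. For a positive $p$ in its span, put $\omega_p(f,g)=\int_0^{2\pi}(fg'-gf')p^{-2}dt$. Then*
$$F(p)=\bigl|\operatorname{Pf}\,(\omega_p(u_i,u_j))_{i,j=1}^{2\nu}\bigr|/p(0).$$

**3. The limit of the characteristic functions.** In this section $V$ consists of the trigonometric polynomials of degree at most $\nu$, and $F_\nu$ is the function (1.1). Since $\omega_p(p,\cdot)=0$, the quotient
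$$|\operatorname{Pf}\,(\omega_p(f_i,f_j))|\,/\,|\det(p,f_1,\dots,f_{2\nu})| \tag{3.1}$$
is the same for all bases $p,f_1,\dots,f_{2\nu}$ of $V_{\mathbf C}$. The determinant is taken in a fixed basis. By Theorem 1, (3.1) is a constant multiple of $F_\nu(p)$.

By the Fejér–Riesz theorem,
$$p=\kappa|q(z)|^2,\qquad q(z)=\prod_{j=1}^\nu(1-\bar a_jz),\qquad |a_j|<1,\qquad\ln\kappa=\langle\ln p\rangle. \tag{3.2}$$
Suppose for the moment that the $a_j$ are distinct. Put
$$q^*=\prod_j(z-a_j),\qquad R=\prod_{i,j}(1-\bar a_ia_j),\qquad\Delta=\prod_{i<j}(a_i-a_j).$$
Choose $f_j=pz/(1-\bar a_jz)$ and $f_{\nu+j}=\bar f_j$ for $j\le\nu$. For $i,j\le\nu$, Fourier expansion gives
$$\omega_p(f_i,f_j)=\omega_p(\bar f_i,\bar f_j)=0,\qquad\omega_p(f_i,\bar f_j)=-4\pi\sqrt{-1}\,(1-\bar a_ia_j)^{-2}.$$
So the numerator of (3.1) is $(4\pi)^\nu\det[(1-\bar a_ia_j)^{-2}]$.

After multiplication by $z^\nu/\kappa$, our basis becomes
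$$q\,q^*,\qquad\frac{zq}{1-\bar a_jz}\,q^*,\qquad\frac{q^*}{z-a_j}\,q .$$
In monomial bases, the map $(A_1,A_2)\mapsto A_1q^*+A_2q$, with $\deg A_1\le\nu$ and $\deg A_2<\nu$, has determinant $\pm\prod_j q(a_j)=\pm R$. Each of the families $\{q,\ zq/(1-\bar a_jz)\}$ and $\{q^*/(z-a_j)\}$ has determinant of modulus $|\Delta|$. So the denominator of (3.1) is a constant multiple of $\kappa^{2\nu+1}R|\Delta|^2$.

The identities of Borchardt [1] and Cauchy state that
$$\det[(1-\bar a_ia_j)^{-2}]=\det C\cdot\operatorname{per}C,\qquad\det C=|\Delta|^2/R,$$
where $C=[(1-\bar a_ia_j)^{-1}]$. Therefore $F_\nu(p)$ is a constant multiple of $\kappa^{-2\nu-1}R^{-2}\operatorname{per}C$. By continuity this holds for all $a_j$ in the disc. For $p=1$ the expression equals $\nu!$. Finally,
$$E(\ln p,\ln p)=2\sum_{k\ge1}\frac1k\Bigl|\sum_ja_j^k\Bigr|^2=-2\ln R .$$
We have proved the first assertion of the next theorem.

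THEOREM 2. *For $p$ as in (3.2),*
$$\frac{F_\nu(p)}{F_\nu(1)}=e^{\Phi_{2\nu+1}(p)}\cdot\frac1{\nu!}\operatorname{per}\Bigl[\frac1{1-\bar a_ia_j}\Bigr].$$
*If the positive trigonometric polynomial $p$ is fixed and $\nu\to\infty$, then*
$$\ln F_\nu(p)-\ln F_\nu(1)=\Phi_{2\nu+1}(p)+O(1/\nu).$$

*Proof.* If $p$ has degree $n$, we may take $a_j=0$ for $j>n$. The number $\operatorname{per}C/\nu!$ is the average of $\prod_i(1-\bar a_ia_{\tau(i)})^{-1}$ over permutations $\tau$. These products are bounded independently of $\nu$. A product equals $1$ unless $\tau(i)\le n$ for some $i\le n$, and this happens for a fraction at most $n^2/\nu$ of the permutations. ∎

**4. Self-concordance.** To cover intervals and curves as well, we allow a slightly more general formula. Let $\Gamma$ be a finite disjoint union of circles. Let $V\subset C^\infty(\Gamma)$ be finite-dimensional and contain a positive function. Consider
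$$\Phi(P)=-\int_\Gamma\ln P\,d\mu+\mathcal E(\ln P,\ln P). \tag{4.1}$$
Here $\mu$ is a measure of total mass $\theta\ge1$, and $\mathcal E$ is a continuous real symmetric bilinear form on $C^\infty(\Gamma)$ with $\mathcal E(1,\cdot)=0$. Then $\Phi(cp)=\Phi(p)-\theta\ln c$. We extend $\mathcal E$ complex-bilinearly and use the principal logarithm. This makes $\Phi$ holomorphic on the set of $P\in V_{\mathbf C}$ with no values in $(-\infty,0]$.

For $p\in\operatorname{int}K$ and $f\in V$, put
$$h=f/p,\qquad m=\max_\Gamma|h|,\qquad s_j=\frac{(-1)^j}{(j-1)!}D^j\Phi(p)[f,\dots,f].$$

LEMMA 1. *Suppose that, for all $p$ and $f$,*
$$3ms_2-2|s_3|\ge m^3. \tag{4.2}$$
*Then $\Phi$ is a $\theta$-self-concordant barrier for $K$.*

*Proof.* By (4.2), $s_2\ge m^2/3$, so $\Phi$ is convex. The identity
$$2s_2^{3/2}-(3ms_2-m^3)=(\sqrt{s_2}-m)^2(2\sqrt{s_2}+m)$$
gives $|s_3|\le s_2^{3/2}$, which is the inequality of Definition 1.

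A boundary point $p_0$ of $K$ has a zero on $\Gamma$. At the point $p_0+\tau(p-p_0)$, in the direction $p-p_0$, we therefore have $m\ge1/\tau$. So the second derivative of $\Phi$ along this segment is at least $1/(3\tau^2)$, and $\Phi\to+\infty$ as $\tau\downarrow0$. For a convex function, the limit along a segment from an interior point equals the lower limit at $p_0$. ∎

We shall obtain (4.2) from a bound on the imaginary part of $\Phi$. Let $P\in V_{\mathbf C}$ satisfy $\operatorname{Im}P>0$ on $\Gamma$. Write $\ln P=u+iv$, $\alpha=\min v$ and $\beta=\max v$, so that $0<\alpha\le\beta<\pi$. We say that the *phase condition* holds at $P$ if
$$\theta\alpha+\frac{(\beta-\alpha)^2}{\pi}\le-\operatorname{Im}\Phi(P)\le\theta\beta-\frac{(\beta-\alpha)^2}{\pi}. \tag{4.3}$$

LEMMA 2. *Fix $p$, $f$ and $\rho\ge0$. Suppose that the phase condition holds at $\lambda p-f$ whenever $\operatorname{Im}\lambda>0$ and $|\lambda|>\rho$. Then*
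$$3ms_2-2|s_3|\ge m^3-51\,\theta\,(m\rho^2+\rho^3).$$

*Proof.* The function $Q(\lambda)=\Phi(p-f/\lambda)-\Phi(p)$ is holomorphic outside $[-m,m]$. Near infinity,
$$Q(\lambda)=\sum_{j\ge1}\frac{s_j}{j\lambda^j}.$$
For $\operatorname{Im}\lambda>0$ we have $\ln(\lambda p-f)=\ln\lambda+\ln(p-f/\lambda)$. Hence
$$-\operatorname{Im}Q(\lambda)=-\operatorname{Im}\Phi(\lambda p-f)-\theta\arg\lambda .$$
By (4.3), $|\operatorname{Im}Q|\le\pi\theta$ in $\Omega=\{\operatorname{Im}\lambda>0,\ |\lambda|>\rho\}$. By Fatou's theorem, the limit
$$\eta(x)=-\pi^{-1}\operatorname{Im}Q(x+i0)$$
exists for almost all real $x$ with $|x|>\rho$.

For $P=\lambda p-f$ we have $\alpha=\arg(\lambda-\min h)$ and $\beta=\arg(\lambda-\max h)$. By (4.3), the boundary value of $-\pi^{-1}\operatorname{Im}\Phi(\lambda p-f)$ is therefore

- equal to $0$ for $x>\max h$;
- in $[1,\theta-1]$ for $\min h<x<\max h$;
- equal to $\theta$ for $x<\min h$.

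To obtain $\eta$, subtract $\theta$ when $x<0$. It follows that $x\eta(x)\ge0$ and that $\eta(x)=0$ for $|x|>m$. Moreover, $|\eta|\ge1$ almost everywhere on $(\rho,m)$ if $\max h=m$, and on $(-m,-\rho)$ if $\min h=-m$. One of these cases occurs. Thus, for either sign,
$$6\int_{|x|>\rho}x(m\pm x)\eta(x)\,dx\ge m^3-3m\rho^2. \tag{4.4}$$
Indeed, for $\rho<m$ the left side is at least $6\int_\rho^mx(m-x)\,dx$. For $\rho\ge m$ it is zero and the right side is nonpositive.

Put
$$Q_1(\lambda)=\int_{|x|>\rho}\frac{\eta(x)\,dx}{\lambda-x}.$$
Then $-\pi^{-1}\operatorname{Im}Q_1$ is the Poisson integral of $\eta1_{|x|>\rho}$. Hence $\operatorname{Im}(Q-Q_1)$ is harmonic and bounded by $2\pi\theta$ in $\Omega$, and its boundary values vanish almost everywhere on the real part of $\partial\Omega$. By odd reflection it extends harmonically to $|\lambda|>\rho$, with the same bound.

Write $Q-Q_1=\sum_{j\ge1}c_j\lambda^{-j}$ near infinity. The $c_j$ are real. The Fourier coefficients of the imaginary part on the circles $|\lambda|=r$, with $r\downarrow\rho$, give $|c_j|\le8\theta\rho^j$. Comparing expansions at infinity, we get
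$$s_j/j=\int_{|x|>\rho}x^{j-1}\eta(x)\,dx+c_j .$$
Thus $3ms_2\pm2s_3$ differs from the left side of (4.4) by at most $48\theta(m\rho^2+\rho^3)$. ∎

The phase condition is tractable because (4.1) is quadratic in $\ln P$. Define a linear functional by
$$w_P(y)=\int y\,d\mu-2\mathcal E(u,y).$$
Then $w_P(1)=\theta$ and $w_P(v)=-\operatorname{Im}\Phi(P)$. So (4.3) is equivalent to
$$w_P(y)\ge Y^2/\pi\quad\text{for }y=v-\alpha\text{ and for }y=\beta-v, \tag{4.5}$$
where $Y=\beta-\alpha$. Both functions $y$ have minimum $0$ and maximum $Y<\pi$, and both satisfy $|y'|=|v'|$.

LEMMA 3. *Let $\Gamma=\mathbf T$, $\operatorname{Im}P>0$ and $M\ge\max(1,d(P))$. Then the phase condition for $\Phi_M$ holds at $P$.*

*Proof.* By Definition 2, $M-2\Lambda u\ge2|v'|$. Therefore
$$w_P(y)=\langle y\,(M-2\Lambda u)\rangle\ge\frac1\pi\int_0^{2\pi}y|y'|\,dt .$$
Each of the two arcs joining a zero of $y$ to a maximum point contributes at least $Y^2/2$ to the integral. ∎

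For a space $V$ of functions on $[-1,1]$, let $\tilde V=\{f(\cos t):f\in V\}$. For $p>0$ on $[-1,1]$, write $\ln p(\cos t)=\sum_{k\ge0}\gamma_k\cos kt$ and put
$$\Psi_\theta(p)=-(\theta-1)\gamma_0-\tfrac12\ln\bigl(p(-1)p(1)\bigr)+\tfrac14\sum_{k\ge1}k\gamma_k^2 .$$

THEOREM 3. *Let $V$ be a finite-dimensional space of real $C^\infty$ functions on $\mathbf T$ or on $[-1,1]$, containing a positive function.*

*(a) On $\mathbf T$, if $M\ge\max(1,d(V))$, then $\Phi_M$ is an $M$-self-concordant barrier for $K$.*

*(b) On $[-1,1]$, if $\theta\ge1+d(\tilde V)/2$, then $\Psi_\theta$ is a $\theta$-self-concordant barrier for $K$.*

*Proof.* Part (a) follows from Lemma 3, Lemma 2 with $\rho=0$, and Lemma 1.

On $\tilde V$, the function $\Psi_\theta$ has the form (4.1) with $\mathcal E=E/2$ and $\mu=(\theta-1)dt/2\pi+(\delta_0+\delta_\pi)/2$. We have $\theta-1-\Lambda u\ge|v'|$, and the functions $y$ in (4.5) are even. Hence
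$$w_P(y)\ge\frac1\pi\int_0^\pi y|y'|\,dt+\frac{y(0)+y(\pi)}2\ge\frac{2Y^2-y(0)^2-y(\pi)^2}{2\pi}+\frac{y(0)+y(\pi)}2 .$$
This is at least $Y^2/\pi$, because $0\le y<\pi$. Lemmas 2 and 1 apply again. ∎

By Example 2, one may take $M=2\nu$ for trigonometric polynomials of degree $\nu\geq 1$, and $\theta=n+1$ for algebraic polynomials of degree $n$ on $[-1,1]$.

**5. Smooth and analytic systems.** We call a function *flat* if it vanishes together with all its derivatives at some point.

LEMMA 4. *If $f_0\in V$ is not flat, then $d(P)$ is bounded on the zero-free elements $P$ of some neighborhood of $f_0$ in $V_{\mathbf C}$.*

*Proof.* The function $f_0$ has finitely many zeros $t_i$, of finite orders $k_i$. Apply the Malgrange preparation theorem [8, Theorem 7.5.5] to the smooth function $(t,P)\mapsto P(t)$. Near $(t_i,f_0)$, it is the product of a smooth nonvanishing function and a monic polynomial in $t$. The coefficients of this polynomial depend smoothly on $P$, and it equals $(t-t_i)^{k_i}$ at $P=f_0$.

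Let $\tau$ run over the roots of all these polynomials, with multiplicity. The roots tend to the points $t_i$ as $P\to f_0$. They are not real if $P$ is zero-free and close to $f_0$. Put
$$r=P\Big/\prod_\tau(e^{it}-e^{i\tau}).$$
The quotient $(t-\tau)/(e^{it}-e^{i\tau})$ is holomorphic and nonzero near $t=\tau$. So $r$ and $1/r$ are bounded in $C^2(\mathbf T)$, uniformly for $P$ near $f_0$. Since $\Lambda$ is bounded from $C^2$ to $C^0$, the numbers $d(r)$ are bounded. By Example 1, $d(P)\le d(r)+2\sum_i k_i$. ∎

We can now answer the question of the Introduction.

THEOREM 4. *Let $V$ be a finite-dimensional space of real $C^\infty$ functions on $\mathbf T$, containing a positive function.*

*(a) If $K$ contains no flat function other than $0$, then $\Phi_M$ is an $M$-self-concordant barrier for $K$ for all sufficiently large $M$.*

*(b) Otherwise, there is no $M>0$ for which $\Phi_M$ is convex on $\operatorname{int}K$.*

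*Proof.* (a) Use the supremum norm on $V_{\mathbf C}$. The set $S=\{p\in K:\|p\|=1\}$ is compact. By Lemma 4 there are $M_0\ge1$ and $\rho>0$ such that $d(P)\le M_0$ for every zero-free $P$ within distance $1/\rho$ of $S$.

By homogeneity, it suffices to prove (4.2) when $\|p\|=\|f\|=1$. In this case $|h|\ge|f|$ and $m\ge1$. For $\operatorname{Im}\lambda>0$ and $|\lambda|>\rho$, we have
$$d(\lambda p-f)=d(p-f/\lambda)\le M_0 .$$
Lemmas 3 and 2, applied to $\Phi_{M_0}$, give
$$3ms_2\pm2s_3\ge m^3-C_0m,\qquad C_0=51M_0(\rho^2+\rho^3).$$
Passing from $\Phi_{M_0}$ to $\Phi_M$ adds $(M-M_0)\langle h^j\rangle$ to $s_j$. Also,
$$\langle3mh^2\pm2h^3\rangle\ge m\langle h^2\rangle\ge c_0m,\qquad c_0=\min_{f\in V,\ \|f\|=1}\langle f^2\rangle>0 .$$
So (4.2) holds for $M\ge M_0+C_0/c_0$.

(b) Let $f\in K\setminus\{0\}$ be flat at $t_0$, and fix $p\in\operatorname{int}K$. Suppose that $\Phi_M$ is convex. For $g\in\operatorname{int}K$ and $\varepsilon>0$, the convex function
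$$\tau\mapsto\Phi_M(\varepsilon p+\tau g)=\Phi_M(g+\varepsilon p/\tau)-M\ln\tau$$
tends to $-\infty$ as $\tau\to\infty$, so it is nonincreasing. Letting $g\to f$, we obtain
$$\Phi_M(f+\varepsilon p)\le\Phi_M(\varepsilon p)=\Phi_M(p)+ML,\qquad L=\ln(1/\varepsilon).$$
The function $u=\ln(f+\varepsilon p)$ is bounded above as $\varepsilon\to0$. Hence
$$E(u,u)\le ML+O(1). \tag{5.1}$$

Fix an integer $k>2M$. Put $\delta=\varepsilon^{1/k}$ and $I=[t_0-\delta,t_0+\delta]$. By flatness, $u\le-L+O(1)$ on $I$. On a fixed closed arc $J$ where $f>0$, the function $u$ is bounded below.

The difference of the averages of $u$ over $J$ and over $I$ equals $\sum_{j\ne0}\hat u(j)e_j$, where
$$|e_j|\le\min\bigl(1,1/(|j|\delta)\bigr)+O(1/|j|).$$
Consequently $\sum_{j\ne0}|e_j|^2/|j|\le2L/k+O(1)$. The Cauchy–Schwarz inequality gives
$$(L-O(1))^2\le E(u,u)\,(2L/k+O(1)).$$
This contradicts (5.1) as $L\to\infty$. ∎

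For analytic spaces the constant can be made explicit. Suppose that the elements of $V$ are holomorphic in a neighborhood of the strip $|\operatorname{Im}t|\le\ell$. The *Bernstein index* of $V$ is the finite number
$$b_\ell(V)=\sup_{0\ne P\in V_{\mathbf C}}\ \ln\frac{\max_{|\operatorname{Im}t|\le\ell}|P|}{\max_{\mathbf T}|P|}.$$

THEOREM 5. *For such a space,*
$$d(V)\le C(\ell)\,b_\ell(V),\qquad C(\ell)=\frac{\sum_{k\in\mathbf Z}(1-\tanh\ell|k|)}{2\ln\coth(\pi^2/4\ell)}.$$
*In particular $C(2)<3.2$. When $\ell=2$, Theorem 3 therefore applies with $M=\max(1,\,3.2\,b_2(V))$ on the circle, and with $\theta=1+1.6\,b_2(\tilde V)$ on the interval.*

*Proof.* Let $b=b_\ell(V)$. Let $P\in V_{\mathbf C}$ be zero-free on $\mathbf T$, with $\max_{\mathbf T}|P|=1$. On $\mathbf T$, put $u=\ln|P|$ and $v'=\operatorname{Im}(P'/P)$.

The function $b-\ln|P|$ is superharmonic and nonnegative in the strip. In $0\le\operatorname{Im}t\le\ell$, it therefore dominates the periodic harmonic function with boundary values $b-u$ on the lower line and $0$ on the upper line. The inward derivative of this harmonic function on the lower line is $-g$, where
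$$\hat g(k)=|k|\coth(\ell|k|)\,\widehat{(b-u)}(k).$$
The multiplier is read as $1/\ell$ at $k=0$. Comparing inward derivatives and using the Cauchy–Riemann equations, we get $v'\ge-g$. The lower half of the strip gives $-v'\ge-g$. Thus $g\ge|v'|$, and in particular $|\hat g(k)|\le\langle g\rangle$.

Since $\widehat{\Lambda u}(k)=-\tanh(\ell|k|)\hat g(k)$, it follows that
$$\Lambda u+|v'|\le\Lambda u+g\le\langle g\rangle\sum_{k\in\mathbf Z}(1-\tanh\ell|k|). \tag{5.2}$$

It remains to bound $\langle g\rangle$. We have $b-u(t)=\langle G(t-\cdot)g\rangle$, where $\hat G(k)=\tanh(\ell k)/k$ and $\hat G(0)=\ell$. The Fourier transform of $\ln\coth(\pi|t|/4\ell)$ on $\mathbf R$ is $\pi\tanh(\ell k)/k$. Hence, for $0<t<2\pi$,
$$G(t)=2\sum_{j\in\mathbf Z}\ln\coth\frac{\pi|t+2\pi j|}{4\ell}\ge4\ln\coth\frac{\pi^2}{4\ell}.$$
For the inequality, keep the terms $j=0,-1$ and use the convexity of $\ln\coth$. At a point where $u=0$, we obtain $b\ge4\langle g\rangle\ln\coth(\pi^2/4\ell)$. Together with (5.2), this proves the bound.

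For $\ell=2$, the numerator of $C(\ell)$ is less than $1.074$ and the denominator exceeds $0.339$. ∎

COROLLARY 1. *Let $V$ be a space of real solutions on $[-1,1]$ of the equation $\prod_{j=1}^N(d/dx-\lambda_j)f=0$, where $\lambda_j\in\mathbf C$ and $|\lambda_j|\le\sigma$. If $V$ contains a positive function, then $\Psi_\theta$ is a $\theta$-self-concordant barrier for $K$ with $\theta=1+4N+44\sigma$.*

*Proof.* Tijdeman's inequality [17] states that every complex solution $P$ satisfies, for $r>0$ and $\gamma>1$,
$$\max_{|x|\le\gamma r}|P|\le\frac{\gamma^N-1}{\gamma-1}\,e^{\sigma r(\gamma+1)}\max_{|x|\le r}|P|,$$
where the maxima are over complex discs.

For $P\neq0$, the function $\varphi(y)=\ln\max_{t\in\mathbf R}|P(\cos(t+iy))|$ is even and convex. The image of $|\operatorname{Im}t|\le2$ under the cosine contains the disc of radius $r=\sinh2$. The image of $|\operatorname{Im}t|\le3$ lies in the disc of radius $\gamma r=\cosh3$. Here $\gamma>2$, so
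$$\varphi(2)-\varphi(0)\le2(\varphi(3)-\varphi(2))\le2N\ln\gamma+2\sigma(\sinh2+\cosh3).$$
Thus $b_2(\tilde V)\le2.05N+27.4\sigma$, and Theorem 5 applies. ∎

**6. Algebraic curves.** Let $X$ be a compact connected Riemann surface with an antiholomorphic involution. Let $\Gamma$ be the union of $r\ge1$ components $\Gamma_1,\dots,\Gamma_r$ of its fixed set, and choose $t_j\in\Gamma_j$. For a function $u$ on $\Gamma$, denote by $Hu$ its harmonic extension to $X\setminus\Gamma$. Sums over a divisor are taken with multiplicity.

THEOREM 6. *Let $Z$ be an effective divisor that is invariant under the involution and disjoint from $\Gamma$. Let $V$ be a space of meromorphic functions that are real on $\Gamma$ and have poles bounded by $Z$. Suppose that some element of $V$ is positive on $\Gamma$. Then*
$$\Phi(p)=-\sum_{\zeta\in Z}H(\ln p)(\zeta)-\sum_{j=1}^r\ln p(t_j)+\frac1{4\pi}\int_{X\setminus\Gamma}|\nabla H(\ln p)|^2$$
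*is a $(\deg Z+r)$-self-concordant barrier for the cone of elements of $V$ that are nonnegative on $\Gamma$.*

*Proof.* The function has the form (4.1) with $\theta=\deg Z+r$, so it suffices to verify (4.5).

Let $g$ be the sum of the Green functions of $X\setminus\Gamma$ with poles at the points of $Z$, each with singularity $-\ln|\cdot|$. Fix an invariant conformal metric. The functions $g$ and $Hu$ are invariant under the involution, which exchanges the two sides of $\Gamma$. So their normal derivatives $\partial_n$, directed away from $\Gamma$, are the same on both sides. Green's formula gives
$$w_P(y)=\frac1\pi\int_\Gamma y\,\partial_n(g+Hu)\,ds+\sum_jy(t_j).$$

The function $g+Hu-\ln|P|$ is superharmonic in $X\setminus\Gamma$, because the poles of $P$ are bounded by $Z$. It vanishes on $\Gamma$, so it is nonnegative, and so are its normal derivatives on both sides. The two normal derivatives of $\ln|P|$ are $\pm dv/ds$. Hence $\partial_n(g+Hu)\ge|dv/ds|$.

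If $y$ attains its maximum $Y$ on $\Gamma_j$, then
$$w_P(y)\ge\frac1\pi\int_{\Gamma_j}y\,|dy|+y(t_j)\ge\frac{Y^2-y(t_j)^2}{\pi}+y(t_j)\ge\frac{Y^2}\pi .$$
Lemma 2 with $\rho=0$ and Lemma 1 complete the proof. ∎

REMARK 1. Consider polynomials of degree at most $k$ on a smooth irreducible affine curve of degree $\delta$ whose real locus is compact and consists of $r\geq1$ ovals. Theorem 6 gives the parameter $k\delta+r$, whatever the coefficients of the curve. In contrast, the degrees needed in sum-of-squares representations of nonnegative linear polynomials are unbounded already among curves of genus one [16].

REMARK 2. With $w=M-2\Lambda\ln p$ and $h=f/p$, we have
$$D\Phi_M(p)[f]=-\langle hw\rangle,\qquad D^2\Phi_M(p)[f,f]=\langle h^2w\rangle+2E(h,h).$$
Thus the gradient and Hessian are obtained from the Fourier series of $\ln p$ and of $u_i/p$, where the $u_i$ form a basis of $V$. As in [3], the integrands become nearly singular close to the boundary of $K$. We do not analyze the cost of quadrature. For trigonometric polynomials none is needed, since the energy is $-2\ln R$ (see [5] for this relation between resultants and Szegő's theorem).
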